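# Under Impartial Culture, $m^{-2+o(1)}\sqrt n$ Vote Operations Can Elect Almost Any Alternative in a Large STV Election

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $m^{o(1)}$, how many vote operations are needed to choose the winner of a random single transferable vote (STV, or instant-runoff) election. Let $n$ votes be drawn independently and uniformly from the rankings of $m$ alternatives, where $m\to\infty$ and $n\ge m^{22}$. For any prescribed alternative $c$, with probability tending to 1, the least number of votes that must be added, deleted or changed to elect $c$ is $m^{-2+o(1)}\sqrt n$. Thus electing a typical loser costs essentially no more than reversing the closest round of the count. It even suffices that this many supporters of $c$ demote it from first to second place. A randomized algorithm finds the operations in time polynomial in $n$ and quasi-polynomial in $m$. The same estimate holds for coalitional manipulation, bribery, control by adding or deleting votes, the margin of victory, and the minimum manipulation coalition size.

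## 1 Introduction

STV repeatedly eliminates the alternative with the fewest first places until one remains. It is the standard example of a practical rule that computational complexity might protect. Deciding whether a manipulator can elect a given alternative is NP-complete [2], and computing the margin of victory is NP-hard [18]. Both results need an unbounded number $m$ of alternatives.

The theory of typical elections has mostly kept $m$ fixed. In that setting, $\sqrt n$ is the critical size of a manipulating coalition [12, 15, 16, 21]. Xia [19] unified manipulation, bribery and control as *vote operations*, and classified the number needed as $0$, $\Theta(\sqrt n)$, $\Theta(n)$ or $\infty$. The constants in these results depend on $m$ in an unspecified way. So they do not say how vulnerable STV is in the regime where its hardness matters. Nor do they distinguish disturbing the count from choosing its winner.

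For STV these two goals look very different. With uniformly random votes, the closest round is decided by roughly $\sqrt n/m^2$ votes. In contrast, a typical alternative is eliminated while a constant fraction of the field remains, and protecting it by direct support through the last round takes on the order of $\sqrt n$ votes.

### 1.1 Our Contributions

We show that the two goals have almost the same cost.

**Theorem 1 (informal).** *Under impartial culture, with $m$ large and $n\ge m^{22}$, almost every alternative can be made the STV winner by $m^{-2+o(1)}\sqrt n$ vote operations. Substantially fewer operations cannot alter even one elimination.*

For comparison, a typical alternative trails the plurality winner by order $\sqrt{n\log m/m}$ votes. Our operations give the favored alternative no additional support. They reverse a few near ties between its rivals, and the resulting transfers carry it through every round.

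The proof has three parts.

1. In the Gaussian limit, the tallies in all subsets of alternatives can be represented by one *independent* process per alternative.
2. Two counts of the same election, perturbed by independent noise of size $m^{-2+o(1)}\sqrt n$, soon have substantially different sets of survivors, and they stay different.
3. There are so many different counts that one of them can be tilted in favor of $c$ without noticeably changing the distribution of the election. Hence a count that elects $c$ was already present.

### 1.2 Related Work and Discussion

**Fixed $m$.** The closest results are [19] and its refinement [20]. For many rules, including STV, the latter shows that $B$ voters can influence an impartial-culture election with probability $\Theta(\min\{B/\sqrt n,1\})$. Durand, de Panafieu and Perarnau [7] show that for each fixed $m$, the limiting probability that STV is coalitionally manipulable is below 1, even with no bound on the coalition. Our result implies that this probability tends to 1 with $m$, already for coalitions far smaller than $\sqrt n$.

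**Growing $m$.** Quantitative Gibbard–Satterthwaite theorems [10, 13] give inverse-polynomial lower bounds on the probability that some manipulation exists. They do not let the manipulator prescribe the winner. Walsh [17] found experimentally that manipulating STV is usually computationally easy. We know of no published estimate of the dependence on $m$ of the number of votes needed to elect a prescribed alternative under STV.

**Techniques.** The second part of the proof is a form of noise sensitivity [3], and uses the counting-process martingale of survival analysis [1]. The third combines the second moment method for planted models with resampling through a Gaussian channel, an idea from stochastic localization [8, 9]. We pass to finite $n$ by Lindeberg's method [5].

**Limitations.** The strategic individual knows the profile. The votes are uniform, and this matters, since a small common bias can make STV resistant to manipulation [6]. Our threshold for "large $m$" is enormous, and the exponent 22 is not optimized.

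### 1.3 Structure of the Paper

Section 2 fixes notation. Section 3 introduces noisy counts, and Section 4 their Gaussian formulation. Section 5 proves the main theorem, Section 6 applies it, and Section 7 lists open questions. The proofs of two lemmas are in Appendix A.

## 2 Preliminaries

The alternatives are $[m]=\{1,\dots,m\}$. Under *impartial culture* (IC), the profile consists of $n$ independent uniform rankings. For $i\in S\subseteq[m]$, the *tally* $T(S,i)$ is the number of votes that rank $i$ first within $S$. Put
$$X(S,i)=\frac{T(S,i)-n/|S|}{\sqrt n}.$$

*Round $l$* of STV is the round in which $l$ alternatives remain, so round numbers decrease with time. It eliminates an alternative of least tally. The tie-breaking rule will not matter. A *vote operation* adds, deletes or changes one vote. The favored alternative is $c$, and the others are its *rivals*.

Fix $0<\epsilon\le 1/10$, and set
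$$\alpha=\epsilon/1000,\qquad \Lambda=\lceil m^\alpha\rceil,\qquad z=\exp(-(\ln m)^7).$$
The positive constants $C$ and $\kappa$ depend at most on $\epsilon$ and may change from line to line. Limits are taken as $m\to\infty$, uniformly in $n\ge m^{22}$.

We use four standard facts. Let $G$ have the standard Gaussian law $\mu$ on a Euclidean space.

**(F1)** If $\{(G,x):G\in K_x\}$ is convex, then $f(x)=\mu(K_x)$ is log-concave [14]. In particular, for $x,y>0$,
$$f(x)\le f(0)\,\bigl(f(0)/f(-y)\bigr)^{x/y}.$$

**(F2)** Let $K$ be convex with $\mu(K)>0$, and let $b=\mathbb E[G\mid K]$. Then $\operatorname{Var}(F\mid K)\le L^2$ for $L$-Lipschitz $F$ [4], and $\mathbb E[F(G-b)\mid K]\le \mathbb E F(G)$ for convex $F$ [11].

**(F3)** By Cauchy–Schwarz, both $\mu(E+h)$ and $\mu(E+h)\mu(E-h)$ are at least $e^{-\|h\|^2}\mu(E)^2$.

**(F4)** For an adapted sequence $0\le Z_w\le L$, with probability at least $1-2e^{-\Lambda}$, each of $\sum_w Z_w$ and $\sum_w\mathbb E[Z_w\mid\text{past}]$ is at most twice the other plus $2L\Lambda$. This is the multiplicative Chernoff bound for adapted sequences.

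## 3 Noisy Counts

Unless stated otherwise, the noise level is $\eta=\Lambda^{400}/m^2$.

**Definition 1.** A *noisy count* on an array $x=(x(S,i))$ starts from $S_m=[m]$. In round $l=m,\dots,2$, each $i\in S_l$ receives the *score*
$$V_i(l)=x(S_l,i)+\eta\,\xi_{i,l},$$
where the $\xi_{i,l}$ are independent standard Gaussians. The *threshold* $\theta_l$ is the least score of a rival. The rival $e_l$ attaining it is removed, giving $S_{l-1}$.

Thus $c$ is never removed, and its scores do not affect the sets $S_l$.

**Definition 2.** A pair $(l,i)$ is a *near tie* if $i\in S_{l-1}$ is a rival and $V_i(l)\le\theta_l+5\eta\Lambda$. In that case $i$ is *helped* and $e_l$ is *hindered*. The count is *clean* if it has at most $\Lambda^{403}$ near ties and no rival is both helped and hindered. It is *successful* if it is clean and $V_c(l)>\theta_l+1/m$ for every $l$.

**Lemma 1.** *Suppose that every ordered pair of alternatives occupies the first two places of at least $\sqrt n$ votes. For large $m$, a successful count on $X$ with all $|\xi_{i,l}|\le\Lambda$ yields at most $m^{-2+\epsilon}\sqrt n$ operations that elect $c$. They can be taken to be all of any one of these kinds:*

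- *adding a vote that ranks $c$ second;*
- *deleting a vote that ranks $c$ second;*
- *moving one rival to the top of a vote that ranks $c$ first.*

*Proof.* Let $b=\lfloor2\eta\Lambda\sqrt n\rfloor+1\le3\eta\Lambda\sqrt n$. For the first kind, add $b$ votes beginning $i\succ c$ for each helped $i$. For the second, delete $b$ votes beginning $e\succ c$ for each hindered $e$. For the third, move each helped $i$ to the top of its own group of $b$ votes that rank $c$ first. In each case there are at most $\Lambda^{403}b\le m^{-2+\epsilon}\sqrt n$ operations.

In any set containing $c$, the operations either raise each helped rival's tally by $b$, or lower each hindered rival's tally by $b$. Other rivals are unaffected.

Suppose STV on the modified profile has reached $S_l$, and let $i\ne e_l$ be a rival in $S_l$. If $(l,i)$ is a near tie, then $T(S_l,i)-T(S_l,e_l)\ge-2\eta\Lambda\sqrt n$, and by cleanness the operations increase this difference by $b$. Otherwise the difference exceeds $3\eta\Lambda\sqrt n$ and decreases by at most $b$. Finally, $c$ originally leads $e_l$ by at least $(1/m-2\eta\Lambda)\sqrt n$, which is more than twice the number of operations. So $e_l$ is eliminated, without a tie. ∎

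## 4 The Gaussian Formulation

Give $(t,E_1,\dots,E_m)\in(0,\infty)^{m+1}$ the product of Lebesgue measure and $m$ standard exponential laws. For nonempty $S$, let $\varphi(S)$ be the indicator of $\{t<E_i\text{ for all }i\in S\}$. These indicators increase as $S$ shrinks, and
$$\langle\varphi(S),\varphi(S')\rangle=\frac1{|S\cup S'|}.\tag{1}$$
Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in their span, and put
$$Y(S,i)=\langle G_i,\varphi(S)\rangle.$$

**Lemma 2.** *The differences $X(S,i)-X(S,i')$, over all $S$ and $i,i'\in S$, have the same means and covariances as the differences $Y(S,i)-Y(S,i')$.*

*Proof.* Let $u=|S\cup S'|$. If a vote ranks $i$ first in $S$ and $j$ first in $S'$, then it ranks $i$ or $j$ first in $S\cup S'$. The probability of this event is therefore
$$\frac{\mathbf 1\{i=j\}}u+\frac{\mathbf 1\{i\notin S'\}}{u|S'|}+\frac{\mathbf 1\{j\notin S\}}{u|S|}.$$
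The second term does not depend on $j$, and the third does not depend on $i$. Taking differences in both indices leaves only the first term, which matches (1). All means are zero. ∎

**Lemma 3.** *Let $\eta\ge\Lambda^{-4}m^{-2}$. Let $Z(x)$ be the probability, in a noisy count on $x$, of an event determined by the score differences within rounds. Then*
$$\mathbb E Z(X)=\mathbb E Z(Y)+o(1),\qquad \Pr(Z(X)>z/2)\ge\Pr(Z(Y)>z)-o(1).$$

*Proof.* Call the event $E$, and let $\|v\|_\infty\le1$. Comparing the densities of the scores gives
$$Z(x+tv)=\mathbb E\bigl[\mathbf 1_E\,e^{tW-t^2Q/2}\bigr],\qquad W=\sum_{l,i}\frac{v(S_l,i)\xi_{i,l}}\eta,\qquad Q=\sum_{l,i}\frac{v(S_l,i)^2}{\eta^2},$$
where the count is run on $x$. Since $Q\le(m/\eta)^2$, we have $\mathbb E e^{tW}\le e^{t^2(m/\eta)^2/2}$. Hence for $r\le3$ we always have $|\partial_v^rZ|\le C(m/\eta)^r$. Wherever $Z\le z$, we also have
$$|\partial_v^rZ|\le Cz\,(m/\eta)^r(\ln(1/z))^{r/2}.$$

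Fix a smooth increasing function $\chi$ equal to 0 below $1/2$ and to 1 above 1. For both $F=Z$ and $F=\chi(Z/z)$, it follows that $|\partial_v^3F|\le C(m/\eta)^3(\ln m)^{11}$.

Now replace the $n$ summands of $X$, one at a time, by independent copies of $Y/\sqrt n$. The function $F$ depends only on differences, so by Lemma 2 the first two Taylor terms agree in expectation. Also $\mathbb E\|Y\|_\infty^3\le Cm^{3/2}$. The total error is at most
$$Cn^{-1/2}m^{3/2}(m/\eta)^3(\ln m)^{11}=o(1).\qquad∎$$

By (1), $\varphi(S_{l-1})-\varphi(S_l)$ is orthogonal to all earlier vectors of the count. So along one count on $Y$, the noiseless scores are independent Brownian motions, observed at time $1/l$ in round $l$.

**Lemma 4.** *Let $m^{-3}\le\eta\le\Lambda^{400}m^{-2}$. In a count on $Y$, the expected number of near ties in a round, given the earlier scores and noise, is at most $Cm\eta\Lambda^2$. The count is clean with probability $1-o(1)$.*

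*Proof.* Condition also on the other scores in round $l$, and let $y_i$ be the least score among the rivals other than $i$. Then $V_i(l)$ is Gaussian with standard deviation at least $1/m$. Above $-\Lambda-1$, the standard Gaussian density is at most $C\Lambda$ times its distribution function. Therefore
$$\Pr(|V_i(l)-y_i|\le5\eta\Lambda)\le Cm\eta\Lambda^2\Pr(e_l=i)+e^{-\Lambda^2/2}.$$

Summing over $i$ proves the first assertion. In particular, the expected total number of near ties is at most $C\Lambda^{402}$. Summing instead over later rounds shows that a rival, once helped, is later hindered with conditional probability at most $Cm\eta\Lambda^2$. So the expected number of rivals that are both is at most $C\Lambda^{804}/m=o(1)$. ∎

Lemmas 3 and 4 also hold, with the same proofs, when all $m$ alternatives are treated as rivals.

## 5 The Main Theorem

**Theorem 1.** *For every $\epsilon>0$ there is $m_0$ such that the following holds for all $m\ge m_0$, $n\ge m^{22}$ and $c\in[m]$. With probability at least $1-\epsilon$, an IC profile has these properties.*

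*(a) The STV winner is not $c$, and fewer than $m^{-2-\epsilon}\sqrt n$ vote operations cannot change the order of elimination.*

*(b) For each of the three kinds in Lemma 1, at most $m^{-2+\epsilon}\sqrt n$ operations of that kind make $c$ the STV winner.*

*(c) A randomized algorithm finds such operations, with probability at least $1-\epsilon$, in time $\operatorname{poly}(n)\exp((\ln m)^8)$.*

We need two lemmas about counts on $Y$, both proved in Appendix A.

**Lemma 5.** *The variable $\max_l\theta_l\sqrt l$ is bounded above in probability, uniformly in $m$.*

Consider two counts $\omega,\omega'$ on the same array $Y$, with independent noise. Primes refer to the second count. Let $D_l=|S_l\setminus S'_l|$. We call the counts *separated at $l$* if
$$D_l\ge l\min\{1/2,(\ln l)^{-1/10}\}.$$

**Lemma 6.** *There is an integer $m_1=(1-o(1))m$ with the following properties.*

*(i) For $2\le k\le m_1$, the counts are separated at every $l\in[k,m_1]$, except with probability $C\exp(-k^{\alpha/2})$.*

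*(ii) For each fixed $k$, $\Pr(S_k\cap S'_k=\{c\})\to1$.*

Separation lets us raise the scores of $c$ along one count, using another count as a reference. By (1), for all $k$ and $l$,
$$\langle\varphi(S_k)-\varphi(S'_k),\varphi(S_l)\rangle=\frac1{\max(k,l)}-\frac1{|S'_k\cup S_l|}\ge0.\tag{2}$$
If $D_l\ge\delta l$ and $|k-l|\le\delta l/4$, then $|S'_k\cup S_l|\ge\max(k,l)+\delta l/2$, so (2) is at least $\kappa\delta/l$.

Let $I$ consist of the rounds in an interval $(a,b]$ with $a\le b/2$, and define
$$H_I(\omega)=\sum_{k\in I}k^{-1/2}\varphi(S_k).$$
Summing (2) gives
$$\langle H_I(\omega)-H_I(\omega'),\varphi(S_l)\rangle\ \ge\ \begin{cases}\kappa\delta^2/\sqrt l&\text{if }l\in I\text{ and }D_l\ge\delta l,\\0&\text{always.}\end{cases}\tag{3}$$

**Proof of Theorem 1.** We may assume $\epsilon\le1/10$.

*Step 1: the lower bound.* In this step only, treat every alternative as a rival and take $\eta=\Lambda^{-4}m^{-2}$. By Lemmas 3 and 4, with probability $1-o(1)$ the count on $X$ has no near tie, and all $|\xi_{i,l}|\le\Lambda$. It then agrees with STV, and every round is decided by more than $3\eta\Lambda\sqrt n$ votes. One operation changes a difference of tallies by at most 2. By symmetry, $c$ wins without ties with probability at most $1/m$. This proves (a).

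From now on $\eta=\Lambda^{400}m^{-2}$, and $Z(x)$ is the probability that a count on $x$ is successful. Steps 2–4 show that
$$\Pr(Z(Y)>z)\to1.\tag{4}$$

*Step 2: a shift of $G_c$ that is hard to detect.* Let $\Theta$ be a large constant. Split the rounds up to $m_1$ into blocks $(b/2,b]$, where $b=m_1,m_1/2,\dots$ and $b\ge2$. Denote such a block by $I_j$, where $j=\lfloor\log_2b\rfloor$, and write $H_j=H_{I_j}$. Then $\|H_j\|\le\sum_{k\in I_j}1/k\le1$.

Condition on the rivals' vectors $(G_i)_{i\neq c}$, and sample a count $\omega$. Put $\lambda_j=\Theta^{-10}j^{-14}$. For each $j$, draw a standard Gaussian vector $N_j$. Then draw a count $\omega_j$ from the conditional law of $\omega$ given the observation $H_j(\omega)+\sqrt{\lambda_j}N_j$. This resampling has two properties.

First, $H_j(\omega)-H_j(\omega_j)=\sqrt{\lambda_j}(N'_j-N_j)$, where $N'_j$ is also standard Gaussian. By Cauchy–Schwarz, for every vector $y$,
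$$\mathbb E\exp\langle y,H_j(\omega)-H_j(\omega_j)\rangle\le e^{2\lambda_j\|y\|^2}.\tag{5}$$

Second, let $q_\omega$ be the density of the observation given $\omega$. By Jensen's inequality, the density of $(\omega,\omega_j)$ with respect to two independent counts is
$$\int\frac{q_\omega q_{\omega_j}}{\mathbb E_{\omega''}q_{\omega''}}\le\mathbb E_{\omega''}\exp\frac{\langle H_j(\omega)-H_j(\omega''),\,H_j(\omega_j)-H_j(\omega'')\rangle}{\lambda_j}\le e^{4/\lambda_j}.\tag{6}$$

Define
$$h_j=\Theta^2j^2\bigl(H_j(\omega)-H_j(\omega_j)\bigr),\qquad h=\sum_jh_j.$$
In the *planted model* we set $G_c=G+h$, where $G$ is a standard Gaussian vector independent of everything else. This is consistent because the sets and thresholds of a count do not depend on $G_c$.

Given the rivals' vectors, the $\chi^2$-divergence of $G+h$ from $G$ is $\mathbb Ee^{\langle h,h'\rangle}-1$, where $h'$ is an independent copy of $h$. Write
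$$\langle h,h'\rangle=\sum_j\Bigl\langle h_j,\sum_{i\le j}h'_i\Bigr\rangle+\sum_j\Bigl\langle h'_j,\sum_{i<j}h_i\Bigr\rangle.$$
The inner sums have norm at most $2\Theta^2j^3$. By (5), each term $U$ with index $j$ satisfies $\mathbb Ee^{tU}\le e^{t^2s_j^2/2}$ for all $t$, where $s_j=4/(\Theta j^2)$. Hölder's inequality gives
$$\mathbb Ee^{\langle h,h'\rangle}\le\exp\Bigl(\tfrac12\bigl(2\textstyle\sum_js_j\bigr)^2\Bigr)\le e^{98/\Theta^2}.$$
So the planted law of $Y$ is within $C/\Theta$ of its original law in total variation.

*Step 3: in the planted model, $\omega$ is successful.* By Lemma 4, it is clean with probability $1-o(1)$.

Consider first the rounds above $m_1$. Without the shift, $c$ beats the threshold in all of them with probability $m_1/m$, by symmetry. Adding $\varphi([m])$ to $G$ raises every score by $1/m$ and changes the law of $G$ by $O(m^{-1/2})$. So requiring a lead of $1/m$ loses only $o(1)$ in probability. By (3), the shift $h$ can only help.

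By (6) and Lemma 6(i), the probability that $\omega$ and $\omega_j$ are not separated throughout $I_j$ is at most
$$C\exp\bigl(4\Theta^{10}j^{14}-2^{(j-1)\alpha/2}\bigr),$$
which is summable in $j$. For each fixed $j$, this probability tends to zero by (6) and Lemma 6(ii). By dominated convergence, all these separations hold with probability $1-o(1)$. Then (3) gives
$$\langle h,\varphi(S_l)\rangle\ge\kappa\Theta^2j^{9/5}/\sqrt l\qquad(l\in I_j).$$

By Lemma 5 and the reflection principle,
$$\theta_l\le\Theta/\sqrt l\quad\text{and}\quad\langle G,\varphi(S_l)\rangle\ge-\Theta j/\sqrt l\qquad\text{for all }j\text{ and }l\in I_j,$$
except with a probability that tends to zero as $\Theta\to\infty$, uniformly in $m$. With probability $1-o(1)$, all noise terms are smaller than $1/m$ in absolute value. For large $\Theta$, these bounds give $V_c(l)>\theta_l+1/m$ for all $l\le m_1$.

*Step 4: removing the shift.* In the original model, the event "$\omega$ is successful and $Z(Y)\le z$" has probability at most $z$. Since $\|h\|^2\le C\Theta^4(\ln m)^6$, (F3) shows that its planted probability is at most $\sqrt z\,e^{C\Theta^4(\ln m)^6}=o(1)$. Hence, up to $o(1)$, the planted probability of $Z(Y)>z$ is at least that of success. Apply Steps 2 and 3, and let $m\to\infty$ and then $\Theta\to\infty$. This proves (4).

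*Step 5: returning to the profile.* By (4) and Lemma 3, $Z(X)>z/2$ with probability $1-o(1)$. By Chernoff's bound, the hypothesis of Lemma 1 on ordered pairs also holds with probability $1-o(1)$. The probability that some $|\xi_{i,l}|$ exceeds $\Lambda$ is $o(z)$. So a noisy count satisfies the conditions of Lemma 1 with probability at least $z/3$, which proves (b). Repeating the count $\lceil m/z\rceil$ times proves (c); polynomially many bits of precision suffice for the noise. ∎

## 6 Applications of the Main Theorem

We use the optimization problems of [19].

**Manipulation and bribery.** Constructive *unweighted coalitional optimization* (UCO) asks for the fewest added votes that elect $c$. Constructive *bribery* asks for the fewest changed votes. These are covered by the first and third kinds of operation in Lemma 1.

**Control.** Constructive *control by deleting votes* (CDV) is covered by the second kind. In *control by adding votes* (CAV), the additions come from a pool, which we take to be $n$ further IC votes. Lemma 1 constrains only the first two places of an added vote. With probability $1-o(1)$, the pool contains enough votes for each such pair.

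**Changing the winner.** The *margin of victory* (MoV) is the fewest changed votes that alter the winner. The *minimum manipulation coalition size* (MMCS) also requires every changing voter to prefer the new winner. Operations of the third kind meet this requirement, because those voters sincerely rank $c$ first.

Theorem 1(a) gives the lower bound for all six problems.

**Corollary 1.** *Consider STV under IC, with $m\to\infty$ and $n\ge m^{22}$. For each $\epsilon>0$, with probability tending to 1:*

1. *MoV and MMCS lie between $m^{-2-\epsilon}\sqrt n$ and $m^{-2+\epsilon}\sqrt n$;*
2. *for all but $o(m)$ alternatives $c$, so do the optimal values of constructive UCO, bribery, CAV and CDV.*

The second assertion follows by applying Markov's inequality to the number of exceptional alternatives.

## 7 Discussions and Future Work

It is classical that STV is not monotone. Theorem 1 shows how widespread the failure is in large IC elections: almost every loser would have won if a suitable small group of its supporters had ranked it second. It also bears on the suggestion in [19] that multiple rounds might protect an election. Here the many rounds are what amplify a small change.

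Three questions remain.

- Can the operations be found in time polynomial in $m$?
- Can the factor $m^{o(1)}$ be identified?
- How far can the condition $n\ge m^{22}$ be relaxed? The formula suggests that $m^{o(1)}$ manipulators suffice when $n$ is near $m^4$, but our Gaussian approximation does not reach that range.

## Appendix A. Proofs

We consider two counts on $Y$ with independent noise. An event holds *with overwhelming probability* (w.o.p.) if, for large $m$, it fails with probability at most $\exp(-m^{\alpha/2})$. Note that $D_m=0$ and $|D_l-D_{l-1}|\le1$.

### A.1 Ghosts

Append to each $G_i$ the noise variables of $i$ in both counts. The rivals are then independent samples from a standard Gaussian law $\mu$. The score of $i$ in round $l$ of the first count is $\langle G_i,\psi_l\rangle$, where $\psi_l=\varphi(S_l)+\eta u_l$ and $u_l$ is the unit vector of the relevant noise coordinate. The second count has analogous vectors $\psi'_l$.

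A *ghost* is a further sample $G\sim\mu$ that takes no part in the counts. It *passes* round $l$ of the first count if $\langle G,\psi_l\rangle>\theta_l$, and similarly for the second. Whenever we compute with $\mu$, both counts are held fixed.

Let $K(k,k')$ be the convex set of ghosts that pass all rounds above $k$ in the first count and all rounds above $k'$ in the second. As functions of $(k,k')$, define
$$p=\mu(K(k,k')),\qquad N=|S_k\cap S'_{k'}|-1,\qquad \Psi=-\ln p-\sum_{i=N+1}^{m-1}\frac1i.$$
For $N\ge1$ we have $p=(N/m)\exp(-\Psi+O(1/N))$. A *step* lowers $k$ or $k'$ by one. The next lemma says that ghosts survive at the same rate as real rivals.

**Lemma 7.**

*(i) Along any fixed sequence of steps, $\Psi$ is a martingale until $N$ reaches 0.*

*(ii) W.o.p., every sequence of $j$ steps within $k,k'\ge0.8m$ changes $\Psi$ by at most $\Lambda\sqrt j/m$.*

*(iii) For each pair $(k,k')$ and each $l$, $\Pr(N\ge l/2,\ |\Psi|>l^{\alpha-1/2})\le Ce^{-l^\alpha}$.*

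*(iv) For each pair $(k,k')$, $\mathbb E[N/p]\le m$.*

*Proof.* Let the history consist of the sets and thresholds so far, and the vectors of all rivals eliminated in at least one count. By induction, given the history, the other $N$ rivals are independent with law $\mu(\cdot\mid K(k,k'))$.

In the next step their scores have a common continuous distribution function $F$. Let $y$ be the least score of a participating rival whose vector is known, or $\infty$ if there is none. Put $E_0=-N\ln(1-F(y))$. For a standard exponential variable $E_1$, the step multiplies $p$ by $e^{-E/N}$, where $E=\min(E_0,E_1)$, and lowers $N$ by $\chi=\mathbf 1\{E_1<E_0\}$.

Direct integration gives $\mathbb EE=\mathbb E\chi$, which proves (i). It also gives $\mathbb E[(1+t)^\chi e^{-tE}]\le1$ for $t\ge-1$. Taking $t=\lambda/N$ shows that
$$p^\lambda\prod_{i=N+1}^{m-1}(1+\lambda/i)$$
is a supermartingale as long as $N\ge|\lambda|$. The choice $\lambda=-1$ gives (iv).

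For (ii) and (iii), use Markov's inequality and $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. For (ii), take $\lambda=\pm m/(4\sqrt j)$ and a union bound over the endpoints. For (iii), take $\lambda=\pm\sqrt l$ and stop when $N<l/2$. ∎

**Proof of Lemma 5.** Let $K_l$ be the set of ghosts passing all rounds $\ge l$ of the first count, and let $b_l=\mathbb E[G\mid K_l]$. For $l>m$ this set is the whole space and $b_l=0$.

The variable $R=\max_{l\ge2}\mu(K_{2l})/\mu(K_l)$ is bounded in probability. Indeed, by Lemma 7(iii) the ratio is at most 3 for all $l\ge l_0$, except with a probability that vanishes as $l_0\to\infty$. Each of the finitely many remaining rounds multiplies $p$ by at least $e^{-E_1}$, with $E_1$ standard exponential.

By the variance bound in (F2) and Cauchy–Schwarz, $\|b_k-b_{2k}\|\le\sqrt R$. This difference lies in the span of $\psi_k,\dots,\psi_m$. For $l\le k$, the projection of $\psi_l$ on that span has norm at most $\sqrt{2/k}$. Therefore
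$$\theta_l\le\langle b_l,\psi_l\rangle=\sum_{i\ge0}\langle b_{2^il}-b_{2^{i+1}l},\psi_l\rangle\le C\sqrt{R/l}.\qquad∎$$

### A.2 Narrow Passes Create Disagreement

For a set $I$ of rounds, let
$$M_I(G)=\min_{l\in I}\bigl(\langle G,\psi_l\rangle-\theta_l\bigr)$$
be the ghost's narrowest margin in the first count.

**Lemma 8.** *Let $A\subseteq\{M_I>0\}$ and $A'$ be sets of ghosts, and let $x>0$. Suppose that vectors $w_l$ satisfy, for all $k,l\in I$,*
$$A'+xw_l\subseteq A',\qquad x\|w_l\|\le1,\qquad\langle w_l,\psi_k\rangle\ge\langle w_l,\psi_l\rangle=-1.$$
*Then*
$$\mu(A\cap\{M_I\le x\})\le5\mu(A\triangle A')+\mu\bigl(A\cap\{\max_l x\langle G,w_l\rangle>1\}\bigr).$$

*Proof.* Take $G\in A\cap A'$ with $M_I\le x$ and $\max_lx\langle G,w_l\rangle\le1$. Map it to $G+xw_l$, where $l$ is the almost surely unique round attaining $M_I$. The same round attains the minimum afterwards, so the map is injective. The image lies in $A'\setminus A$, and the Gaussian density decreases by a factor of at most $e^{3/2}<5$. ∎

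When $D_l\ge1$, put
$$\Delta_l^2=\frac1l-\frac1{l+D_l},\qquad v_l=\frac{\varphi(S'_l)-\varphi(S_l)}{\Delta_l^2}.$$
The numerator is the difference of the indicators of two disjoint sets, each of measure $\Delta_l^2$. Together with (2), this gives, for all $k$,
$$\|v_l\|=\frac{\sqrt2}{\Delta_l},\qquad -1=\langle v_l,\psi_l\rangle\le\langle v_l,\psi_k\rangle\le0,\qquad\langle v_l,\psi'_k\rangle\ge0.\tag{7}$$

### A.3 The Early Rounds

We first show that the threshold cannot rise quickly.

**Claim 1.** *W.o.p., whenever $t\le m$, $j\ge\Lambda^3$ and $0.9m\le t-j\le m-m/\Lambda^2$,*
$$\max_{t-j\le l\le t}\theta_l\le\theta_t+\Lambda^4\sqrt j/m.$$

*Proof.* Call a rival or ghost *tame* if, in rounds $\ge0.9m$, its noise terms are at most $\Lambda/(4m)$ in absolute value and its noiseless score moves by at most $\Lambda\sqrt a/(2m)$ in any $a$ rounds. A ghost is tame except with probability $e^{-\kappa\Lambda^2}$.

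W.o.p., Lemma 7(ii) holds, every rival is tame, and every score in these rounds exceeds $-\Lambda/\sqrt m$. Assume these events. The threshold then falls by at most $\Lambda\sqrt a/m$ in $a$ rounds. Since a ghost passes each of these rounds with probability at least $0.8$,
$$-\Lambda/\sqrt m\le\theta_l\le-1/(2\sqrt m).\tag{8}$$
This proves the claim for $j>m/\Lambda^6$.

Suppose $j\le m/\Lambda^6$, and put $r=\Lambda\sqrt j/m$. By Lemma 7(ii), a ghost's first failure falls in any given $j$ consecutive rounds $\ge0.9m$ with probability $(1+o(1))j/m$.

Look backwards for a stretch in which the threshold rose slowly. Let $s=t+ij$, where $i\ge0$ is least such that $\theta_s\le\theta_{s+j}+3r$. Then
$$\theta_{t+aj}\le\theta_t-3ar\qquad(0\le a\le i).$$
By (8), such an $i$ exists with $(i+1)j\le2m/\Lambda^3$, so $s+j\le m$.

Write $B_l=\langle G,\varphi(S_l)\rangle$. Let $\rho$ be the subprobability density of $B_{s+j}$ on the event that the ghost passes all rounds $\ge s+j$. By the Brownian bridge representation, the conditional probability of this event increases with $B_{s+j}$. So $\rho$ is nondecreasing on $(-\infty,0]$.

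A tame ghost whose first failure is in $[s,s+j)$ has $B_{s+j}\in[\theta_{s+j}-r,\theta_s+2r]$. This interval has length at most $6r$. Hence
$$\rho\ge j/(13mr)\quad\text{on }[\theta_s+2r,0].$$

Now consider ghosts that pass all rounds $\ge s+j$, are tame afterwards, and have $B_t\in[\theta_t+4r,\theta_t+44r]$. The later increments are independent of the earlier data, and $|B_t-B_{s+j}|\le\sqrt{i+1}\,r=o(m^{-1/2})$. Given these increments, the allowed values of $B_{s+j}$ form an interval of length $40r$ inside $[\theta_s+2r,0]$. So these ghosts have measure at least $3j/m$.

They pass all rounds $\ge t$. Indeed, for $t+aj\le l<t+(a+1)j$ with $a\le i$, the score is at least $\theta_t+(3-a)r$, whereas $\theta_l\le\theta_t+(1-3a)r$.

If $\theta_{t-j}>\theta_t+45r$, all of them would have their first failure in $[t-j,t)$, which is too many. So $\theta_{t-j}\le\theta_t+45r$. The bound on falls then gives $\theta_l\le\theta_t+46r$ throughout $[t-j,t]$. ∎

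For $s>t\ge0.9m$, let $A=K(t,s)$ and $A'=K(s,t)$, so that $A\cap A'=K(t,t)$. Define
$$\sigma(s,t)=m\ln\frac{\mu(A)\mu(A')}{\mu(A\cap A')^2}\ \ge\ m\,\mu(A\triangle A').$$
Both $N(t,s)$ and $N(s,t)$ exceed $N(t,t)$ by at most $D_t$. Hence
$$\sigma(s,t)\le3D_t-m\bigl(\Psi(t,s)+\Psi(s,t)-2\Psi(t,t)\bigr).$$
Let $\mathcal F_s$ be the history at $(s,s)$. Lemma 7 gives
$$\mathbb E[\sigma(s,t)\mid\mathcal F_s]\le3\,\mathbb E[D_t\mid\mathcal F_s],\tag{9}$$
$$\sigma(s,t)\le3D_t+C\Lambda\sqrt{s-t}\quad\text{w.o.p.}\tag{10}$$

**Claim 2.** *W.o.p., the following holds whenever $0.9m\le t\le m-m/\Lambda$, $j\ge\Lambda^3$, $t+j<s\le m$ and $D_s\le j/2$.*

*(a) $\sigma(s,t)\ge m\eta\sqrt j/\Lambda^6$.*

*(b) If $1\le d\le s-t-j$ and $D_l\ge d$ throughout $(t,t+j]$, then $\sigma(s,t)\ge\sqrt{dj}/\Lambda^6$.*

*Proof.* Put $a=t+j$, $I=(t,a]$ and $f(x)=\mu(K(a,s)\cap\{M_I>x\})$. Then $f(0)=\mu(A)\ge1/2$.

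At least $j-D_s\ge j/2$ of the first count's eliminations in $I$ come from $S_s\cap S'_s$. By Lemma 7(ii), $\ln(p(a,s)/f(0))\ge j/(3m)$. By Claim 1, every tame ghost in $K(a,s)$ has $M_I>-y$, where $y=2\Lambda^4\sqrt j/m$. So $\ln(f(-y)/f(0))\ge j/(4m)$, and (F1) gives
$$\mu(A\cap\{M_I\le x\})\ge\kappa x\sqrt j/\Lambda^4\qquad(0<x\sqrt j\le1).$$

For (a), apply Lemma 8 with $x=\eta/\Lambda$ and $w_l=-u_l/\eta$.

For (b), apply it with $x=\sqrt d/(m\Lambda)$ and $w_l=v_l+q$, where
$$q=m\varphi([m])-\frac{\varphi(S_a)-\varphi(S_s)}{1/a-1/s}.$$
Here $\langle q,\varphi(S)\rangle\ge0$ for every $S$. Moreover $\langle q,\psi_k\rangle$ equals 1 for $k\ge s$ and 0 for $k\le a$. By (7), adding $xw_l$ preserves every constraint defining $A'$, and $w_l$ has the required inner products on $I$. Also $\|w_l\|\le Cm/\sqrt d$.

In both cases $x\|w_l\|\le C/\Lambda$. So the last term in Lemma 8 is at most $me^{-\kappa\Lambda^2}$, which is negligible. ∎

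**Claim 3.** *W.o.p., $D_l\ge\Lambda^{16}$ for all $l\in[0.9m,\ m-2m/\Lambda]$.*

*Proof.* We first show that a discrepancy of size $d_0=2\Lambda^{30}$ appears. Choose $W=(1+o(1))m/\Lambda^{227}$ consecutive windows $(t,s]$ of length $J=\Lambda^{226}$ inside $[m-2m/\Lambda,\ m-m/\Lambda]$. Note that $Wm\eta=(1+o(1))\Lambda^{173}$.

Apply (F4) over these windows to $\min(\sigma(s,t),J)\mathbf 1\{D_s<d_0\}$ and to $D_t\mathbf 1\{D_s<d_0\}$. Both lie in $[0,2J]$. By (9), w.o.p. either $D\ge d_0$ at some window endpoint, or $D<d_0$ at all endpoints and
$$\sum\min(\sigma(s,t),J)\le C\sum D_t+C\Lambda^{227}.\tag{11}$$

We rule out the second case. Call a window *long* if $D_l\ge1$ throughout $(t,t+\Lambda^{74}]$, and let $L$ be the number of long windows. Use Claim 2(a) with $j=J-1$, and Claim 2(b) with $j=\Lambda^{74}$ and $d=1$. They show that the left side of (11) is at least
$$\kappa\bigl(\Lambda^{280}+\Lambda^{31}L\bigr).$$

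If a window is not long and $D_t\ge1$, then in one of its last $\Lambda^{74}$ rounds the two counts eliminated different rivals from the same set. W.o.p. all noise terms are at most $\eta\Lambda$ in absolute value, so this round has a near tie in the first count. By Lemma 4 and (F4), w.o.p. there are at most $CW\Lambda^{76}m\eta\le C\Lambda^{249}$ such rounds. So the right side of (11) is at most $C(\Lambda^{279}+\Lambda^{30}L)$, a contradiction.

Next we show that the discrepancy persists. Let $d=\Lambda^{16}$. Suppose that, after reaching $d_0$, it first drops below $d$ at some $t\ge0.9m$. Take $j$ maximal such that $D_l\ge d$ throughout $(t,t+j]$, and put $s=t+j+d$. Then $j\ge\Lambda^{30}$, $s\le m$ and $D_s\le2d$. Claim 2(b) and (10) give
$$\Lambda^2\sqrt j\le3\Lambda^{16}+C\Lambda\sqrt j,$$
which is false. ∎

### A.4 Growth of the Discrepancy

**Claim 4.** *Let $k$ be sufficiently large, let $\tau=(\ln k)^{-1/200}$, and suppose $a=\lfloor(1+\tau)k\rfloor\le m$. Except with probability $Ce^{-k^\alpha}$, the following holds for all $\delta\in[k^{-1+5\alpha},(\ln k)^{-1/10}]$: if $D_l\ge\delta k$ throughout $I=(k,a]$, then $D_k\ge\delta^{2/3}k$.*

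*Proof.* We may assume $N(k,k)\ge k/2$, since otherwise the conclusion is immediate. Let $A=K(k,m)$ and $A'=K(m,k)$. By Lemma 7(iii), outside an event of the stated probability,
$$\frac{\mu(A\triangle A')}{\mu(A)}\le\frac{3D_k}k+Ck^{\alpha-1/2},\qquad\frac12\le\mu\bigl(M_I>0\mid K(a,m)\bigr)\le1-\frac\tau3.\tag{12}$$

Given $K(a,m)$, the variance of $M_I$ is at most $2/k$ by (F2). By Chebyshev's inequality, $M_I>-C/\sqrt{\tau k}$ with conditional probability at least $1-\tau/6$. So (F1) gives
$$\mu(M_I\le x\mid A)\ge\kappa\tau^{3/2}x\sqrt k\qquad(0<x\le k^{-1/2}).\tag{13}$$

Put $\Delta=\sqrt{\delta/(8k)}$, so that $\Delta\le\Delta_l$ on $I$, and let
$$F(G)=\exp\bigl(\max_{l\in I}\Delta\langle G,v_l\rangle\bigr).$$
Split $I$ into at most $C/\delta$ intervals of length at most $\delta k/2$. On each of them, $\Delta_l$ varies by a bounded factor, and the ghost's two Brownian motions each run for time at most $4\Delta^2$. At its first round $l$, their difference has variance $2\Delta_l^2$. By the reflection principle, each interval contributes at most $C$ to $\mathbb EF$. Hence $\mathbb EF\le C/\delta$.

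By (7), $A$ is closed under subtracting positive multiples of $v_l$, so $\mathbb E[\langle G,v_l\rangle\mid A]\le0$. The convex comparison in (F2) therefore gives $\mathbb E[F\mid A]\le C/\delta$.

Apply Lemma 8 with $w_l=v_l$ and $x=\Delta/(3\ln(1/\delta))$. By Markov's inequality its last term is at most $C\delta^2\mu(A)$. With (12) and (13), we obtain
$$\frac{\kappa\tau^{3/2}\sqrt\delta}{\ln(1/\delta)}\le\frac{15D_k}k+Ck^{\alpha-1/2}+C\delta^2.$$
For large $k$, the left side exceeds both $k^{2\alpha-1/2}$ and $\delta^{3/5}$. The claim follows. ∎

**Proof of Lemma 6(i).** Start from Claim 3, with $\delta=\Lambda^{16}/m$. Each application of Claim 4 replaces $\delta$ by $\delta^{2/3}$ and shortens the range of rounds by $O(m(\ln m)^{-1/200})$. After $O(\ln\ln m)$ applications, the counts are separated throughout $[0.9m,m_1]$, for a deterministic $m_1=(1-o(1))m$.

Now apply Claim 4 with $\delta=(\ln l)^{-1/10}$ successively at each smaller $l$, down to $k$. The total failure probability is at most
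$$C\exp(-m^{\alpha/2})+\sum_{l\ge k}Ce^{-l^\alpha}\le C\exp(-k^{\alpha/2}).$$
Enlarging $C$ covers bounded $k$. ∎

### A.5 The Last Rounds

**Proof of Lemma 6(ii).** Fix $k$. Let $A=K(k,m)$ and $A'=K(m,k)$, and put
$$L=\ln\ln m,\qquad\delta=(\ln m)^{-1/10},\qquad I=(\ln m,\ m/2].$$
With probability $1-o(1)$, all of the following hold:

- $\mu(A),\mu(A')\le L/m$, since both have mean $k/m$;
- $\theta_l,\theta'_l\le L/\sqrt l$ for all $l$, by Lemma 5;
- $D_l\ge\delta l$ throughout $I$, by part (i).

Assume these events. Define $A_x$ and $A'_x$ by raising the thresholds in the rounds $l\in I$ by $x/\sqrt l$.

We first bound $\mu(A_{-2L})$ from below. By the reflection principle on dyadic blocks, at least half of all ghosts have score above $-L/\sqrt l$ in every round $l$. Choose a set $R$ of $O(L)$ rounds such that every round outside $I$ is within a factor 2 of a member of $R$. Adding $8L\sum_{r\in R}\sqrt r\,\varphi(S_r)$ moves these ghosts into $A_{-2L}$. This vector has norm $O(L^2)$, so (F3) gives $\mu(A_{-2L})\ge m^{-1/4}$. By (F1),
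$$\mu(A_x)\le\frac Lm\,m^{-x/(4L)}\qquad(x>0),$$
and the same bound holds for $A'_x$.

Let $w=\delta^3(H_I(\omega)-H_I(\omega'))$. By (1), $\|w\|^2\le C\delta^6\ln m$. By (3), with $x=\kappa\delta^5$,
$$(A\cap A')+w\subseteq A_x,\qquad(A\cap A')-w\subseteq A'_x.$$
So (F3) gives
$$m\,p(k,k)\le L\exp\Bigl(C\delta^6\ln m-\frac{\kappa\delta^5\ln m}L\Bigr)\longrightarrow0.$$

Finally, Lemma 7(iv) gives $\Pr(N(k,k)\ge1,\ m\,p(k,k)\le\zeta)\le\zeta$ for every $\zeta>0$. Hence $N(k,k)=0$ with probability $1-o(1)$. ∎
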